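# Ideal Filters for the Square-Root Stabilization of Poisson Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square root of filtered Poisson counts, taken with a suitable offset, has a variance that is constant up to $O(\lambda^{-2})$ at intensity $\lambda$. We determine how much of the remaining error can be removed by the choice of the filter. The intensity is assumed constant on the support of the filter, which may be any real function of the photon position with unit integral and integrable powers. We classify the filters that stabilize the variance to all orders. Up to rearrangement and dilation, there is exactly one for each value in $[5/4,7/4]$ of a moment ratio, and there are no others. At every intensity, their relative variance error is at most the probability that the window contains no photon. Exactly one of them is also unbiased for $\sqrt\lambda$ to all orders. None of them is a discrete filter, and no such filter exists under additive Gaussian noise. Cancelling the first $N$ bias terms with a discrete filter is possible, and the least number of taps needed is $e^{(2+o(1))N}$. We also construct continuous-domain multiscale coefficients whose variances are constant up to exponentially small terms.

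**Index Terms**

Filtered Poisson process, variance stabilizing transform, filter design, subordinator, Chebyshev-type quadrature.

## I. INTRODUCTION

Photon counts are often denoised by taking a square root and treating the result as Gaussian data of known variance. Zhang, Fadili and Starck [1] apply this variance stabilizing transform (VST) after a low-pass filter. With their offset, the bias is $O(\lambda^{-1/2})$ and the variance error is $O(\lambda^{-2})$. The leading coefficients, $C_{\mathbb E}$ and $C_{\rm Var}$, depend on the filter alone. They are tabulated in [1] for three filters, with the remark that an ideal filter would minimize them. We ask whether a filter can cancel these two coefficients together with every later one.

### Literature overview

Earlier work improves the square root in four ways. **1) Choice of the offset:** Bartlett [2] used $1/2$. Anscombe's $3/8$ [3] removes the leading variance error, whereas $1/4$ removes the leading bias [4], so one has to choose between the two. Brown, Cai and Zhou [5] showed that, among natural exponential families, an affine correction of the argument of the VST removes the leading bias exactly when the variance function is quadratic. **2) Choice of the transform:** other functions of the count have been constructed analytically [6][7] or optimized numerically [8]. **3) Choice of the inverse:** Mäkitalo and Foi [9] leave the bias in the transform and correct it at the inversion. **4) Multiscale stabilization:** wavelet coefficients can be normalized using local counts [10][11][12], or computed from stabilized approximations as in [1] and its extensions [13][14]. These methods take the filter as given. For the square root of filtered counts, we know of no accuracy beyond the second order of [1], and of no earlier classification of filters.

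### This paper

We keep the square root and treat the filter as the unknown. Stabilization to all orders turns out to be equivalent to a differential equation for the cumulant series of the filter. We decide exactly when its solution comes from a filter. The mean and the variance then have closed forms at every intensity, and the error is exponentially small. For one filter, the conflict between the offsets $1/4$ and $3/8$ disappears at all orders at once.

The law that describes this filter is classical. It is due to Darling [15] and also occurs in the study of Brownian excursions [16]. Our existence proof uses a distributional equation of the smoothing-transform type [17]. For discrete filters we use Bernstein's test-polynomial method [18] and a theorem of Kane [19]; see [20] for background on both.

Section II gives the classification and the exact error. Section III treats discrete filters, and Section IV multiscale coefficients. Section V discusses the scope of the results. The proofs are in the appendix.

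## II. STABILIZATION OF A FILTERED POISSON PROCESS TO ALL ORDERS

A *filter* is a Borel function $h:\mathbb R^q\to\mathbb R$ with $\int h=1$ and $\int|h|^k<\infty$ for all integers $k\ge1$. Put $\tau_k:=\int h^k$. Let $\mathbf X$ be a Poisson point process whose intensity equals $\lambda$ on the support of $h$. For $c\in\mathbb R$, define

$$Y:=\sum_{x\in\mathbf X}h(x),\qquad Z:=\operatorname{sgn}(Y+c)\,|Y+c|^{1/2}. \tag{1}$$

A filter is *discrete* if it is constant on unit pixels; its values $h[i]$ are its taps. This is the setting of [1], normalized so that $\tau_1=1$.

The law of $Y$ depends on $h$ only through $\nu_h$, the image under $h$ of Lebesgue measure on $\{h\ne0\}$. Filters with the same $\nu_h$ are *rearrangements* of each other. The *dilations* of $h$ are the filters $\kappa h(\kappa^{1/q}\,\cdot)$, $\kappa>0$.

We call $(h,c)$ **perfect** if $\operatorname{Var}[Z]=\tau_2/4+O(\lambda^{-N})$ for every $N$ as $\lambda\to\infty$. We call it **ideal** if $\mathbb E[Z]=\sqrt\lambda+O(\lambda^{-N})$ for every $N$. Throughout, we write

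$$v:=\tau_2/4,\qquad a:=v-c .$$

In Proposition 1 and Theorem 1 we also allow read-out noise: $Y$ is replaced in (1) by $Y+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$ and $\sigma\ge0$ is fixed. Elsewhere $\sigma=0$.

### A. Heuristics

Suppose that $h\ge0$ and $c\ge0$. Then $\mathbb E[e^{-sY}]=e^{-\lambda\Phi(s)}$ with $\Phi(s)=\int(1-e^{-st})\,\nu_h(dt)$. The identity $\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sy})s^{-3/2}ds$ gives

$$\mathbb E[Z]=\sqrt c+\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-\lambda\Phi(s)}\big)e^{-cs}s^{-3/2}\,ds. \tag{2}$$

Since $\mathbb E[Z^2]=\lambda+c$, the variance equals $v$ exactly when $\mathbb E[Z]=\sqrt{\lambda-a}$. The same identity represents $\sqrt{\lambda-a}$ as an integral in a variable $u$. The parts of the two integrands that depend on $\lambda$ agree if $u=\Phi(s)$ satisfies

$$e^{-cs}s^{-3/2}\,ds=e^{au}u^{-3/2}\,du. \tag{3}$$

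Two points remain to be proved: that (3) is necessary, and that its solution comes from a positive measure.

### B. The full expansion

Introduce the formal series $K(z):=\sum_{k\ge1}\tau_kz^k/k!$ and $b(z):=e^{cz+\sigma^2z^2/2}$. We write $[z^j]$ for the coefficient of $z^j$.

**Proposition 1 (Expansion to all orders)**

*(i) For every $N$, we have $\mathbb E[Z^2]=\lambda+c+O(\lambda^{-N})$ and*

$$\mathbb E[Z]=\sum_{j=0}^Ne_j\lambda^{1/2-j}+O(\lambda^{-N-1/2}),\qquad e_j=j!\binom{1/2}{j}\,[z^j]\;b(z)\Big(\frac{K(z)}z\Big)^{1/2-j}. \tag{4}$$

*(ii) The pair $(h,c)$ is perfect if and only if, as formal series,*

$$K'(z)=b(z)\,e^{aK(z)}\big(K(z)/z\big)^{3/2}. \tag{5}$$

*It is ideal if and only if it is perfect and $a=0$.*

*(iii) For any real $c,a,\sigma$, equation (5) has exactly one formal solution $K=z+O(z^2)$, and this solution converges near $0$. For $\sigma=0$ it has $\tau_2=4(c+a)$ and $\tau_3=4(c+a)(5c+7a)$.*

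The terms $e_1$ and $e_2$ recover the leading bias and variance corrections in [1, Proposition 1].

### C. The perfect filters

Define the entire function

$$M(s):=\sum_{k\ge0}\frac{(-s)^k}{k!\,(1-2k)}=1+\frac12\int_0^1(1-e^{-st})\,t^{-3/2}dt. \tag{6}$$

For $s\ge0$ it equals $e^{-s}+\sqrt{\pi s}\operatorname{erf}\sqrt s$. It increases on $\mathbb R$ and has a single real zero $-y_0$, with $y_0\approx0.854$. The series shows that $M(s)-2sM'(s)=e^{-s}$.

Let $c,a\ge0$ with $c+a>0$. The functions $M(cs)/\sqrt s$ and $M(-au)/\sqrt u$ have derivatives $-\frac12e^{-cs}s^{-3/2}$ and $-\frac12e^{au}u^{-3/2}$. Both start from $+\infty$, and the first decreases to $\sqrt{\pi c}$. Hence the equations

$$\frac{M(-a\Phi)}{\sqrt\Phi}=\frac{M(cs)}{\sqrt s},\qquad M(-am)=\sqrt{\pi cm} \tag{7}$$

define a number $m>0$ and an increasing analytic bijection $\Phi=\Phi_{c,a}:(0,\infty)\to(0,m)$. This function solves (3).

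**Lemma 1 (Positivity)** *For these $c,a$ there is a positive measure $\nu_{c,a}$ on $(0,\infty)$, of mass $m$, such that $\Phi_{c,a}(s)=\int(1-e^{-st})\,\nu_{c,a}(dt)$. It is absolutely continuous and has unbounded support. Its moments $\tau_k$ are those of the solution of (5) with $\sigma=0$.*

The measure $\nu_{c,a}$ is realized by the isotropic filter

$$h(x)=\inf\{t\geq 0:\ \nu_{c,a}((t,\infty))\le\omega_q|x|^q\}, \tag{8}$$

where $\omega_q$ is the volume of the unit ball. Its support is a ball of volume $m$. Using the maximum norm in (8) gives a filter supported in a cube of volume $m$.

**Theorem 1 (Classification)** *Let $h$ be a filter of arbitrary sign, let $c\in\mathbb R$ and let $\sigma\ge0$. Then $(h,c)$ is perfect if and only if*

$$\sigma=0,\qquad 0\le c\le\tau_2/4,\qquad \nu_h=\nu_{c,a}.$$

*Up to rearrangement and dilation, there is thus exactly one perfect filter for each value of $\tau_3/\tau_2^2$ in $[5/4,7/4]$, and none for any other value. No discrete filter, finite or infinite, is perfect.*

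The definition of a perfect pair is asymptotic, but the error can be computed at every intensity. Put

$$\Delta(x):=2\int_0^1e^{-x(1+t^2)}\frac{1-t^2}{(1+t^2)^2}\,dt,\qquad\text{so that }\Delta(0)=1. \tag{9}$$

**Theorem 2 (Exact mean and variance)** *If $(h,c)$ is perfect, then for all $\lambda\ge0$,*

$$\mathbb E[Z]=\sqrt{\lambda-a+v\,\varepsilon(\lambda)},\qquad \operatorname{Var}[Z]=v\,\big(1-\varepsilon(\lambda)\big),\qquad \varepsilon(\lambda):=\frac{\Delta(m(\lambda-a))}{\Delta(-am)}. \tag{10}$$

*The function $\varepsilon$ is decreasing and satisfies $0<\varepsilon(\lambda)\le e^{-m\lambda}$. It is asymptotic to a positive multiple of $\lambda^{-1/2}e^{-m\lambda}$.*

The bound $e^{-m\lambda}$ is the probability that no photon falls in the window $\{h\neq0\}$. Note that the variance never exceeds its nominal value $v$.

### D. The ideal filter

Let $W_1,W_2,W_3$ be independent variables with Laplace transform $1/M(s)$. Each $1+W_i$ has Darling's limit law for the ratio of a sum to its largest term, when the tail index is $1/2$ [15].

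**Corollary 1 (Existence and uniqueness)** *Up to rearrangement and dilation there is exactly one ideal filter. For offset $c>0$, its window has volume $m=1/(\pi c)$, and*

$$t\,\nu_h(dt)=\Pr\big(c\,(1+W_1+W_2+W_3)\in dt\big). \tag{11}$$

*For all $\lambda>0$ it satisfies*

$$0<\mathbb E[Z]-\sqrt\lambda\le\frac{c\,e^{-m\lambda}}{2\sqrt\lambda},\qquad 1-e^{-m\lambda}\le\frac{\operatorname{Var}[Z]}{c}<1. \tag{12}$$

In the form (8), the ideal filter decreases from a logarithmic peak at the centre (see Lemma 2) to the value $c$ at the edge of the window. Its effective volume $1/\tau_2$ is $\pi/4$ times the volume of the window.

With 20 expected photons in the window, its relative variance error is below $2.1\times10^{-9}$. For the Anscombe transform of the same count, the leading error term is $1/(16\cdot20^2)\approx1.6\times10^{-4}$.

## III. DISCRETE FILTERS

We call $(h,c)$ *ideal to order $N$* if $e_1=\dots=e_N=0$. By Proposition 1, this implies $c=\tau_2/4$ and

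$$\mathbb E[Z]=\sqrt\lambda+O(\lambda^{-N-1/2}),\qquad\operatorname{Var}[Z]=c+O(\lambda^{-N}).$$

By (4), $e_j$ equals $\binom{1/2}{j+1}\tau_{j+1}$ plus a polynomial in $c,\tau_2,\dots,\tau_j$. The conditions therefore determine $\tau_2,\dots,\tau_{N+1}$ from $c$, and these must be the moments of the ideal filter. Write $\nu:=\nu_{1,0}$ and $t_i:=h[i]/c$. A discrete filter is then ideal to order $N$ exactly when

$$c\sum_it_i^{\,k}=\int t^k\,\nu(dt),\qquad 1\le k\le N+1. \tag{13}$$

This is a quadrature formula with equal weights.

**Theorem 3 (Number of taps)** *Let $\epsilon>0$. For all sufficiently large $N$:*

*(i) every discrete filter that is ideal to order $N$, whatever the signs of its taps, has $\tau_2\le e^{-(2-\epsilon)N}$, and hence at least $e^{(2-\epsilon)N}$ nonzero taps;*

*(ii) for every integer $n\ge e^{(2+\epsilon)N}$, some discrete filter with exactly $n$ nonzero taps, all positive, is ideal to order $N$.*

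The first four moments of $\nu$ are $1$, $4$, $20$ and $608/5$. Order 3 therefore means $\tau_3/\tau_2^2=5/4$ and $\tau_4/\tau_2^3=19/10$. These are precisely the equations $C_{\mathbb E}=C_{\rm Var}=0$, where [1, (6)–(7)]

$$C_{\mathbb E}=\frac{5\tau_2^2-4\tau_3}{16\tau_2},\qquad C_{\rm Var}=\frac{5\tau_2\tau_4+13\tau_2^4-4\tau_3^2-13\tau_2^2\tau_3}{16\tau_2^2}.$$

Table I shows that a $3\times3$ filter can come close to solving them.

**TABLE I.** Error coefficients. The values of $C_{\mathbb E}$ and $C_{\rm Var}$ in the first three rows are from [1].

| Filter | $\tau_3/\tau_2^2$ | $C_{\mathbb E}$ | $C_{\rm Var}$ |
|---|---|---|---|
| Single pixel (Anscombe) | 1 | $6.25\times10^{-2}$ | $6.25\times10^{-2}$ |
| $3\times3$ average | 1 | $6.94\times10^{-3}$ | $7.72\times10^{-4}$ |
| $5\times5$ $B_3$-spline | 1.276 | $-4.94\times10^{-4}$ | $-3.45\times10^{-4}$ |
| $3\times3$, centre $21/85$, other taps $8/85$ | 1.2501 | $-3.04\times10^{-6}$ | $-1.88\times10^{-5}$ |
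| Ideal filter | $5/4$ | 0 | 0 |

## IV. MULTISCALE COEFFICIENTS

### A. Disjoint windows

In the standard undecimated scheme of [1], a detail coefficient has the form $d=\sum_lg[l]Z_l$. Here $g$ is a finite filter, and the $Z_l$ are stabilized approximations at points spaced $2^{j-1}$ apart. Compute them with translates of a perfect filter supported in a cube of side $2^{j-1}$. The windows are disjoint, so the $Z_l$ are independent and Theorem 2 applies to each of them.

**Corollary 2 (Variance of the details)** *Suppose that the intensity equals $\lambda_l>0$ on the $l$-th window. Then*

$$\big(1-e^{-m\min_l\lambda_l}\big)\,v\|g\|_2^2\le\operatorname{Var}[d]\le v\|g\|_2^2.$$

*For the ideal filter, moreover,*

$$\Big|\mathbb E[d]-\sum_lg[l]\sqrt{\lambda_l}\Big|\le\sum_l|g[l]|\,\frac{c\,e^{-m\lambda_l}}{2\sqrt{\lambda_l}}.$$

### B. Overlapping windows

The isotropic scheme of [1] takes differences $d_j=Z_{j-1}-Z_j$ of stabilized outputs of overlapping filters. Their covariances must then be stabilized too. This can be done because (7) factorizes:

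$$\Phi_{c,a}=\Phi_{0,a}\circ\Phi_{c,0}. \tag{14}$$

We take $\Phi_{0,0}$ to be the identity.

**Theorem 4 (Stabilized covariances)** *Let $a>0$ and $c_0,\dots,c_J\ge0$. There are filters $h_0,\dots,h_J$, supported in a common cube, with $\nu_{h_j}=\nu_{c_j,a}$ and $\langle h_i,h_j\rangle=4a$ for $i\ne j$, that have the following property. Let the intensity equal $\lambda$ on the cube, and let $Z_j$ be given by (1) for $(h_j,c_j)$. Then, for some $\kappa>0$,*

$$\mathbb E[Z_j]=\sqrt{\lambda-a}+O(e^{-\kappa\lambda}),\qquad\operatorname{Cov}[Z_i,Z_j]=a+c_j\delta_{ij}+O(e^{-\kappa\lambda}).$$

Thus $d_j$ has mean $0$ and variance $c_{j-1}+c_j$, up to exponentially small terms. This is the limiting variance in [1, Theorem 1]. The filters of Theorem 4 are only shown to be Borel functions, and they do not come from an à trous cascade.

## V. DISCUSSION AND CONCLUSION

We have determined what the choice of filter can achieve for the square-root transform:

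- A one-parameter family of filters turns the error $O(\lambda^{-2})$ into an exponentially small one, and no other filter stabilizes the variance to all orders.
- One member of the family also makes the bias exponentially small.
- On a pixel grid the bias can be cancelled to every finite order, at an exponential cost whose rate is $2$.

Perfect filters apply directly to lists of photon positions. For binned data, scattering each count uniformly over its pixel yields a Poisson process with piecewise constant intensity, to which they also apply.

The results concern the first two moments of the square root, under local homogeneity. They do not assert a faster convergence to normality, and we have not measured their effect on denoising. It would be interesting to know whether the covariances can be stabilized to all orders by nested isotropic filters that are dilations of one another.

## APPENDIX

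The letter $C$ denotes positive constants that may change from line to line.

### A. Proof of Proposition 1

*Proof:* (i) Put $V:=Y+\xi+c-\lambda$. Its cumulants are $c$, $\lambda\tau_2+\sigma^2$, and $\lambda\tau_k$ for $k\ge3$. Hence

$$\mathbb E[V^k]=k!\,[z^k]\,b(z)e^{\lambda(K(z)-z)},$$

which is a polynomial in $\lambda$ of degree at most $k/2$.

Let $n=2N+2$ and $f(t):=\operatorname{sgn}(1+t)|1+t|^{1/2}$. On the whole real line, $f$ differs from its Taylor polynomial of degree $n-1$ at $0$ by at most $Ct^n$. Since $Z=\sqrt\lambda f(V/\lambda)$,

$$\mathbb E[Z]=\sum_{k<n}\binom{1/2}k\lambda^{1/2-k}\,\mathbb E[V^k]+O(\lambda^{-N-1/2}).$$

For $j\le N$, the coefficient of $\lambda^{1/2-j}$ is

$$\sum_{p=0}^j\binom{1/2}{j+p}\frac{(j+p)!}{p!}\,[z^{j+p}]\,b\,(K-z)^p=j!\binom{1/2}j\sum_{p=0}^j\binom{1/2-j}p[z^j]\,b\,(K/z-1)^p=e_j.$$

The statement on $\mathbb E[Z^2]$ follows in the same way from $0\le|1+t|-(1+t)\le2t^n$.

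(ii) By (i), the pair is perfect if and only if the formal square of $\sum_je_j\lambda^{1/2-j}$ is $\lambda-a$. As $e_0=1$, this means that $e_j=\binom{1/2}j(-a)^j$ for all $j$.

Define a formal series $F$ by $F(K(z))K'(z)=b(z)(K(z)/z)^{3/2}$. The change of variables for formal residues gives

$$[z^j]\,b\,(K/z)^{1/2-j}=\operatorname{Res}_z\,F(K)K^{-j-1}K'=[u^j]F(u).$$

Since $\binom{1/2}j\neq0$, the pair is perfect if and only if $F(u)=e^{-au}$. This is (5). Finally, the pair is ideal if and only if $e_j=0$ for all $j\ge1$. As $e_1=-a/2$, this is the case $a=0$.

(iii) For $j\ge1$, the coefficient of $z^j$ in (5) expresses $(j-\frac12)\tau_{j+1}/(j+1)!$ as a polynomial in $c,a,\sigma,\tau_1,\dots,\tau_j$. This gives existence and uniqueness. The cases $j=1,2$ give the stated values.

For an entire function $\beta=\sum\beta_kz^k$ with $\beta_0=1$, put

$$G_\beta(z):=z\Big(\sum_k\frac{\beta_kz^k}{1-2k}\Big)^{-2}.$$

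This function is analytic and invertible near $0$, and $G_\beta'=\beta\,(G_\beta/z)^{3/2}$. Taking $\beta(u)=e^{-au}$, we see that $K=G_\beta^{-1}\circ G_b$ is an analytic solution of (5). ∎

### B. Proof of Lemma 1

*Proof:* Let $K$ solve (5) with $\sigma=0$. The last formula of Appendix A reads $K/M(aK)^2=z/M(-cz)^2$. Comparing with (7), we get $\Phi(s)=-K(-s)$ for small $s>0$.

Put $r:=(K/z)^{1/2}$ and $\psi:=e^{cz+aK}$. Then $K'=\psi r^3$. Differentiating $K=zr^2$ gives $r+2zr'=\psi r^2$. Therefore

$$r(z)=\int_0^1(\psi r^2)(zt^2)\,dt,\qquad K(z)=\int_0^z\psi r^3,\qquad\psi=e^{cz+aK}. \tag{15}$$

Write $r=\sum r_kz^k$ and $K=\sum K_kz^k$, with $r_0=1$. For $k\ge1$, the second equation expresses $K_k$ through coefficients of lower index. The first expresses $(2k-1)r_k$ through $K_1,\dots,K_k,r_1,\dots,r_{k-1}$. Both expressions are polynomials with nonnegative coefficients, because $c,a\ge0$. So (15) has a unique formal solution with $r_0=1$, and its coefficients are nonnegative.

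Now iterate (15), starting from $r^{(0)}=1$ and $K^{(0)}=0$. The right-hand sides are monotone in the coefficients. The iterates therefore increase coefficientwise and stay below $(r,K)$. Their limit solves (15) with $r_0=1$, so it equals $(r,K)$.

Let $\mathcal P$ be the set of formal series $\sum\mu_kz^k/k!$ in which $(\mu_k)$ is the moment sequence of a probability measure on $[0,\infty)$. It is closed under four operations:

- products, which correspond to independent sums;
- $f\mapsto\int_0^1f(zt^2)\,dt$, which corresponds to multiplication by $U^2$, with $U$ independent and uniform on $[0,1]$;
- $f\mapsto\exp(cz+a\int_0^zf)$: if $f$ comes from the law $\rho$, the result comes from the infinitely divisible law with drift $c+a\rho(\{0\})$ and Lévy measure $a\,t^{-1}\rho(dt)$ on $(0,\infty)$;
- coefficientwise limits, by the Hankel criterion for Stieltjes moment sequences.

By induction, $r^{(n)}$, $\psi^{(n)}$ and $(K^{(n+1)})'$ belong to $\mathcal P$. Hence so do $r$, $\psi$ and $K'$. These series converge near $0$, so they are the moment generating functions of nonnegative variables $W$, $Q$ and $H$. By (15),

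$$W\overset{d}{=}U^2(Q+W_1+W_2),\qquad H\overset{d}{=}Q+W_1+W_2+W_3, \tag{16}$$

where the variables on the right are independent and the $W_i$ are copies of $W$.

By analytic continuation, $\mathbb E[e^{-sW}]=(\Phi(s)/s)^{1/2}$ and $\mathbb E[e^{-sH}]=\Phi'(s)$ for all $s>0$. Since $\Phi$ is bounded, $W>0$ almost surely. By (16), $W$ is then absolutely continuous, and so is $H$. The essential supremum of $W$ is at least twice itself, so $W$ and $H$ are unbounded.

Define $\nu_{c,a}(dt):=t^{-1}\Pr(H\in dt)$. Integrating $\Phi'$ gives the required representation, and the mass is $\Phi(\infty)=m$. ∎

### C. Proof of Theorem 1

*Proof:* The conditions are sufficient by Lemma 1 and Proposition 1(ii).

Conversely, let $(h,c)$ be perfect. By Proposition 1, $K$ solves (5) and converges near $0$. Convergence of its even part shows that $t^2\nu_h(dt)$ has exponential moments. Thus

$$K(z)=\int(e^{zt}-1)\,\nu_h(dt)$$

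on a maximal open interval $(z_-,z_+)$ containing $0$. There $K$ is convex, with $K(0)=0$ and $K'(0)=1$.

On the largest subinterval around $0$ where $K/z>0$, equation (5) holds by analyticity. It gives $K'>0$, so $K$ cannot return to zero. Hence $K/z>0$ and (5) hold on all of $(z_-,z_+)$.

A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [21, Ch. II, §5]. Applying this to $K''$, we see that $K$ is singular at any finite endpoint. It follows that *$K$ is unbounded near any finite endpoint*. Otherwise $K$ would have a finite nonzero limit there, and the analytic equation (5) would continue it past that point.

*The negative axis.* Convexity gives $z\le K(z)<0$ for $z_-<z<0$, so $z_-=-\infty$. If $\nu_h$ charged $(-\infty,0)$, then $K(z)$ would tend to $+\infty$ as $z\to-\infty$. Hence $h\ge0$ almost everywhere, and dominated convergence gives $K(z)=o(|z|)$ as $z\to-\infty$.

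For $z\le-1$ we have $K'(z)\le1$ and $K(z)/z\ge|K(-1)|/|z|$. Equation (5) now yields

$$1\ge\exp\big(\sigma^2z^2/2-c|z|-o(|z|)\big),\qquad z\to-\infty.$$

This forces $\sigma=0$ and $c\ge0$.

*The positive axis.* Suppose that $a<0$. Then $e^{aK}K^{3/2}$ is bounded for $z>0$, so (5) gives $K'(z)\le Ce^{cz}z^{-3/2}$. Hence $z_+=\infty$. Since $\nu_h$ is a nonzero measure on $(0,\infty)$, the function $K$ grows at least exponentially. The right-hand side of (5) then tends to $0$, which contradicts $K'\ge1$. Therefore $a\ge0$.

By uniqueness in (5), the measures $t^2\nu_h$ and $t^2\nu_{c,a}$ have the same Laplace transform near $0$. Thus $\nu_h=\nu_{c,a}$.

By (7), $\Phi_{\kappa c,\kappa a}(s)=\Phi_{c,a}(\kappa s)/\kappa$, so dilation multiplies $(c,a)$ by $\kappa$. By Proposition 1(iii),

$$\frac{\tau_3}{\tau_2^2}=\frac54+\frac a{2(c+a)},$$

which takes each value in $[5/4,7/4]$ on exactly one ray of the quadrant. Finally, $\nu_h$ is purely atomic for a discrete filter, whereas $\nu_{c,a}$ has no atoms. ∎

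### D. Proofs of Theorem 2 and Corollary 1

*Proof:* Substitute $u=\Phi(s)$ in (2), and use (3), (6) and (7):

$$\begin{aligned}\mathbb E[Z]&=\sqrt c+\frac1{2\sqrt\pi}\int_0^m\big(e^{au}-e^{(a-\lambda)u}\big)u^{-3/2}du\\&=\sqrt c+\frac{M(m(\lambda-a))-M(-am)}{\sqrt{\pi m}}=\frac{M(m(\lambda-a))}{\sqrt{\pi m}}.\end{aligned}$$

We claim that $M(x)^2=\pi x+\Delta(x)$ for all real $x$. Put $I(x):=M'(x)=\int_0^1e^{-xt^2}dt$, so that $M=e^{-x}+2xI$. Then

$$xI(x)^2=\frac\pi4-\int_0^1\frac{e^{-x(1+t^2)}}{1+t^2}\,dt,$$

because both sides vanish at $0$ and have derivative $e^{-x}I(x)$. Consequently

$$M(x)^2-\pi x=e^{-2x}+4xe^{-x}\int_0^1e^{-xt^2}\frac{t^2}{1+t^2}\,dt,$$

and one integration by parts gives (9).

It follows that $\operatorname{Var}[Z]=v-\Delta(m(\lambda-a))/(\pi m)$. The variance vanishes at $\lambda=0$, so $\pi mv=\Delta(-am)$. This proves (10).

By (9), $\Delta$ is positive and $\Delta(x+y)\le e^{-y}\Delta(x)$ for $y\ge0$. Laplace's method gives $\Delta(x)\sim\sqrt{\pi/x}\,e^{-x}$ as $x\to\infty$. The assertions on $\varepsilon$ follow.

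For Corollary 1, take $a=0$. Then (7) gives $m=1/(\pi c)$ and $\Phi(s)=s/M(cs)^2$. Hence $\Phi'(s)=e^{-cs}/M(cs)^3$, which is (11). Uniqueness follows from Theorem 1 and Proposition 1(ii), and (12) follows from (10). ∎

### E. Proof of Theorem 3

We first estimate the density of $\nu=\nu_{1,0}$.

**Lemma 2** *The measure $\nu$ is carried by $(1,\infty)$, where it has a density $f$ satisfying*

$$C^{-1}(t-1)^2e^{-y_0t}\le t f(t)\le Ct^2e^{-y_0t}.$$

*Proof:* Here (16) reads $W\overset d=U^2V$ with $V=1+W_1+W_2$. So $W$ has the density $w(t)=\mathbb E[(4tV)^{-1/2}\mathbf 1(V>t)]$. It is nonincreasing and at most $(4t)^{-1/2}$.

Since $M(-y_0)=0$, formula (6) gives

$$M(s-y_0)=\frac12\int_0^1(1-e^{-st})\,e^{y_0t}t^{-3/2}dt.$$

This is the Laplace exponent of a subordinator with jumps at most $1$. Its potential measure $\mathcal U$ has Laplace transform $1/M(s-y_0)$, and hence density $\tilde w(t):=e^{y_0t}w(t)$.

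The subordinator first reaches $[t,\infty)$ at a point of $[t,t+1]$. By the strong Markov property,

$$\mathcal U([t,t+1])\le\mathcal U([0,1])\le\mathcal U([t,t+2]).$$

Together with the monotonicity of $w$, this gives $C^{-1}\le\tilde w(t)\le C(1+t^{-1/2})$ for all $t>0$. By (11), $tf(t)=e^{-y_0(t-1)}\tilde w^{*3}(t-1)$. Convolving the two bounds proves the lemma. ∎

*Proof of (i):* We may assume $\epsilon<1$. Put $x_i:=y_0t_i$ and $\gamma(dx):=x^3e^{-x}dx$ on $(0,\infty)$. By (13) and Lemma 2,

$$c\sum_ix_i^2P(x_i)=\int P\,\eta\,d\gamma\qquad(\deg P\le N-1), \tag{17}$$

where $0\le\eta\le C$ everywhere and $\eta\ge C^{-1}$ on $[2,\infty)$.

Let $p_j$ be the orthonormal Laguerre polynomials for $\gamma$, with positive leading coefficients. They satisfy

$$xp_j=\alpha_{j+1}p_{j+1}+(2j+4)p_j+\alpha_jp_{j-1},\qquad\alpha_j=\sqrt{j(j+3)}.$$

Put $k:=\lfloor N/2\rfloor-1$, $\ell:=\lfloor\sqrt k\rfloor$ and $R:=\ell^{-1/2}\sum_{j=k-\ell+1}^kp_j$. Then $R^2\gamma$ is a probability measure.

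In the expansion of $\ell^{1/2}(x-4k)R$ in the $p_j$, four coefficients are $O(k)$ and the remaining $\ell-2$ are $O(\ell)$. Hence $\int(x-4k)^2R^2d\gamma=O(k^{3/2})$. With $x_*:=(4-\epsilon)k$, it follows that

$$\int(x-x_*)R^2\eta\,d\gamma\ge C^{-1}\epsilon k-o(k)>0.$$

By (17), some node satisfies $x_i>x_*$.

Let $j$ be the largest integer with $4j+8\le x_*$. Gershgorin's theorem, applied to the recurrence, shows that the zeros of $p_j$ are smaller than $4j+8$. So $p_j$ is positive and increasing beyond that point. The Plancherel–Rotach formula at the turning point [22, Theorem 8.22.8(c)] gives $p_j(4j+8)^2=e^{4j+O(\log j)}$.

Now take $P=p_j^2$ in (17). All terms on the left are nonnegative, so $c\,x_i^2p_j(x_i)^2\le C$. Therefore

$$\tau_2=4c\le e^{-(2-\epsilon/2)N+O(\log N)}.$$

Finally, a filter with $n$ nonzero taps has $1=\tau_1^2\le n\tau_2$. ∎

*Proof of (ii):* We use the following special case of [19, Theorem 4]. Let $\mu$ be a probability measure on a compact interval. Suppose that $\max|P|\le\Gamma\max P$ on that interval for every polynomial with $\deg P\le D$ and $\int P\,d\mu=0$. Then, for every integer $n>(D-1)(\Gamma+1)$, there are $n$ points of the interval whose uniform measure has the same moments as $\mu$ up to degree $D$.

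Put $D:=N+1$ and $B:=(2+\epsilon/2)D$. Let $\bar\nu$ be the image of the probability measure $\pi\nu$ under $x=y_0(t-1)$. By Lemma 2, its density lies between $C^{-1}x^2(1+x)^{-1}e^{-x}$ and $C(1+x)e^{-x}$.

Let $P\neq0$ have degree at most $D$, and set $S:=\max_{[0,2D]}|P(x)|e^{-x}$. We need a restricted-range inequality of a familiar kind [23], which we prove directly. Put

$$x(\zeta):=D\Big(1+\frac{\zeta+\zeta^{-1}}2\Big),\qquad\Psi(\zeta):=\zeta^DP(x(\zeta))\,e^{-D(1+\zeta)}.$$

The function $\Psi$ is entire, and $|\Psi|=|P(x)|e^{-x}$ on the unit circle. Hence $|\Psi|\le S$ in the unit disc. Taking $\zeta=e^{-u}$ with $u\ge0$ gives

$$|P(x)|e^{-x}\le S\,e^{-D(\sinh u-u)}\qquad\text{for }x=D(1+\cosh u).$$

For $x\ge B$, the exponent is at most $-\delta x$, where $\delta>0$ depends only on $\epsilon$. Thus

$$\max_{[0,B]}|P|\le Se^B,\qquad\int_B^\infty|P|\,d\bar\nu\le CSe^{-\delta D}. \tag{18}$$

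Next, the identity $\Psi(\zeta)=\zeta^{2D}e^{-D(\zeta-1/\zeta)}\Psi(1/\zeta)$ gives $|\Psi|\le e^4S$ for $|\zeta|\le1+1/D$. By Cauchy's estimate, $|\Psi'|\le e^4DS$ on the unit circle. So $|\Psi|\ge S/2$ on an arc of the upper half-circle of length at least $1/(2e^4D)$. The image of this arc is a subinterval of $[0,2D]$ of length at least $1/(CD)$. Integrating over the right half of that subinterval gives

$$\int|P|\,d\bar\nu\ge C^{-1}SD^{-3}. \tag{19}$$

If $\int P\,d\bar\nu=0$, then $\int|P|\,d\bar\nu=2\int P_+\,d\bar\nu$. For large $D$, (18) and (19) then imply

$$\max_{[0,B]}P\ge C^{-1}SD^{-3},\qquad\text{so}\qquad\max_{[0,B]}|P|\le CD^3e^B\max_{[0,B]}P. \tag{20}$$

Applied to $\int P\,d\bar\nu-P$, this shows that $\int P\,d\bar\nu\ge\min_{[0,B]}P$ for every $P$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ on $[0,B]$ has the same moments as $\bar\nu$ up to degree $D$.

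By (20), Kane's theorem applies to $\mu$ whenever $n>CD^4e^B$. For large $N$, this includes all $n\ge e^{(2+\epsilon)N}$. We obtain $t_1,\dots,t_n\ge1$ with $\frac1n\sum_it_i^k=\pi\int t^k\,d\nu$ for $k\le N+1$. The offset $c=1/(\pi n)$ and the taps $h[i]=ct_i$ satisfy (13). ∎

### F. Proof of Theorem 4

*Proof:* Let $S,\Xi_0,\dots,\Xi_J$ be independent subordinators with Laplace exponents $\Phi_{0,a},\Phi_{c_0,0},\dots,\Phi_{c_J,0}$. The process $\lambda\mapsto(\Xi_j(S_\lambda))_j$ is a compound Poisson process. Let $\Pi$ be its Lévy measure, a finite measure on $[0,\infty)^{J+1}$.

Take a cube whose volume is the mass of $\Pi$. Choose a Borel map $(h_0,\dots,h_J)$ on it that sends Lebesgue measure to $\Pi$. The filter outputs $(Y_j)_j$ then have the law of $(\Xi_j(S_\lambda))_j$. By (14), $\nu_{h_j}=\nu_{c_j,a}$. Theorem 2 therefore gives the means and the variances.

Let $i\ne j$. Given $S_\lambda$, the variables $Y_i$ and $Y_j$ are independent with mean $S_\lambda$. Hence $\lambda\langle h_i,h_j\rangle=\operatorname{Var}[S_\lambda]=4a\lambda$.

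Put $\bar c:=1+\max_jc_j$. Theorem 2 for the ideal filter, applied conditionally, gives

$$S_\lambda\le\mathbb E[Z_j\mid S_\lambda]^2\le S_\lambda+\bar c\,e^{-S_\lambda/(\pi\bar c)}.$$

When $c_j=0$, the left inequality is an equality. By conditional independence,

$$\lambda\le\mathbb E[Z_iZ_j]\le\lambda+\bar c\,\exp\big(-\lambda\,\Phi_{0,a}(1/(\pi\bar c))\big).$$

By (10), the product $\mathbb E[Z_i]\,\mathbb E[Z_j]$ is the geometric mean of two numbers of the form $\lambda-a+O(e^{-\kappa\lambda})$, so it has this form too. Subtracting it gives the covariance. ∎
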